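\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]

\DeclareMathOperator{\EFO}{EFO}
\DeclareMathOperator{\PEFO}{PEFO}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\LSC}{LSC}
\DeclareMathOperator{\Vic}{Vic}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\Large Prior-free Revenue Approximation with Private Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prior-free revenue maximization under a symmetric, convex,
downward-closed constraint on the agents' probabilities of service.
When all agents have the same publicly known budget, \citet{DHH-13}
approximate the envy-free revenue benchmark within a factor of $10.0$.
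We reduce this factor to $4.09$ in the same model and against the same
benchmark.  We also remove the assumption of a common public budget.
We give a universally incentive compatible $5.29$-approximation for
agents whose values and budgets are both private, and more generally
for agents with a private convex cost of paying.  The benchmark for
this result forbids envy of any convex combination of outcomes, and it
counts each payment only up to the revenue of a second-price auction.
For a common budget it is at least the original benchmark.  If only
pairwise envy is forbidden, the benchmark can only grow, and we obtain
a $24$-approximation for private values and budgets.
\end{abstract}

\section{Introduction}

A seller who does not know how her customers' values are distributed
is unlikely to know how much each of them can spend.  {\em Prior-free
mechanism design} addresses the first kind of ignorance by asking for
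a mechanism that approximates a benchmark on every input.  In
symmetric environments the standard benchmark is the largest revenue
of an envy-free outcome \citep{HY-11}.  \citet{DHH-13} extended this
benchmark to budgeted agents and gave a $10.0$-approximation for all
symmetric downward-closed environments.  Their auction requires every
agent to have the same budget, and the seller to know it.  In this
paper we improve the factor and drop the requirement.

Their auction splits the agents into a sample and a market, computes
the envy-free optimum of the sample, and extracts it from the market
with the clinching auction.  Private budgets obstruct this approach in
two places.  The clinching auction is incentive compatible for public
budgets but not for private ones \citep{DLN-12}.  Moreover, the
analysis lists the agents by value and compares market and sample
along that list.  With unequal budgets no single list ranks the
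agents.

We deal with both obstacles by indexing outcomes by the amount of
money $s$ that an agent has spent so far.  An envy-free outcome
becomes a {\em schedule}, which gives for each $s$ a unit price and a
number of buyers.  An ascending clock with rationing implements any
schedule and needs no knowledge of budgets.  For fixed $s$ the agents
are totally ordered by their willingness to go on spending, so a
random walk controls the number of buyers that the market lacks at
$s$.  The order changes with $s$, but the losses add, and we never
need the different walks to behave well simultaneously.

The better constants come from how we pay for these losses.
\citet{DHH-13} charge every missing buyer to a Vickrey auction with
one winner.  We show that a buyer who is missing where the schedule
has $j$ buyers can be charged to a Vickrey auction with $j$ winners,
which costs $j$ times less probability.

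\paragraph{Summary of Results}
Our results hold in every symmetric, convex, downward-closed
environment.  The benchmark $\EFO^*$, defined in
Section~\ref{s:prelim}, is the largest revenue of an outcome in which
no agent envies a convex combination of the agents' outcomes and the
null outcome.  Each payment is counted up to $\sigma_1$, the revenue
of a second-price auction.  For a common budget, $\EFO^*$ is at least
the benchmark $\EFO^{(2)}$ of \citet{DHH-13}.
\begin{itemize}
\item For private values and private budgets, and more generally for
  private convex costs of paying, we give a universally incentive
  compatible $5.29$-approximation to $\EFO^*$
  (Theorem~\ref{t:private}).
\item For a common public budget we give a $4.09$-approximation to
  $\EFO^*$, and hence to $\EFO^{(2)}$ (Theorem~\ref{t:common}).  This
  auction is incentive compatible in expectation, which is the notion
  used by \citet{DHH-13}.
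\item For the agents of the first item and any $\epsilon>0$, there is a
  universally incentive compatible auction with revenue at least
  $(1-\epsilon)\EFO^*-O(\epsilon^{-2})\sigma_1$
  (Theorem~\ref{t:large}).
\item For private values and budgets we give a universally incentive
  compatible $24$-approximation to the benchmark in which only
  pairwise envy is forbidden, with payments again counted up to
  $\sigma_1$ (Theorem~\ref{t:pairwise}).
\end{itemize}
We do not claim that these constants are optimal.  The best lower
bound we know is the $2.42$ for digital goods without budgets
\citep{GHKS-04}.  We make no claim about running time.

\paragraph{Related Work}
Random sampling with profit extraction is due to \citet{FGHK-02}.
Biased sampling, its analysis by a random walk, and its combination
with a Vickrey auction were developed for downward-closed environments
by \citet{HH-12} and \citet{DHH-13}, and we follow their outline.
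Without budgets, \citet{DHH-13} obtain a factor of $7.5$ and
\citet{CGL-15} obtain $6.51$.  Both keep the highest bidders out of
the sample; Section~\ref{s:common} adapts this device to budgets.
\citet{CGL-15} also develop the method of splitting a benchmark into
parts that are covered by separate auctions.  Smaller factors are
known without budgets for digital goods \citep{CGL-14} and position
environments \citep{CGL-15}.  With budgets, we know of no earlier
improvement on $10.0$.  The welfare guarantee of \citet{DHH-13} for
position environments was recently improved from $2$ to $e/(e-1)$ by
\citet{H-26}; we do not consider welfare.

For identical units and private budgets, \citet{BCIMS-05} and
\citet{A-06} give random sampling auctions whose revenue guarantees
depend on no agent being dominant, and \citet{EFV-19} treat online
arrivals.  Ranking agents by the smaller of value and budget is
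standard in work on liquid welfare \citep{DP-14}, and \citet{LX-15}
combine a Vickrey auction of this kind with sampling.  Envy freedom
with unequal budgets is studied by \citet{KMS-09} and
\citet{FFLS-12}.  Convex price schedules for a buyer with a private
budget appear in \citet{CG-00}.

\paragraph{Organization}
Section~\ref{s:prelim} defines the model and the benchmark.
Section~\ref{s:schedules} converts envy-free outcomes into schedules.
Section~\ref{s:private} proves the $5.29$-approximation and
Section~\ref{s:common} the $4.09$-approximation.  Large markets and
pairwise envy are treated in Appendices~\ref{s:large}
and~\ref{s:pairwise}.

\section{Preliminaries}
\label{s:prelim}

\paragraph{Incentives}
There are $n\geq2$ agents.  An outcome $(\x,\p)$ serves agent $i$ with
probability $x_i$ and charges her $p_i\geq0$, whether or not she is
then served.  Her private type is a non-increasing, right-continuous
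function $w_i:[0,\infty)\to[0,\infty)$ with $w_i(0)>0$.  The number
$w_i(s)$ is the highest unit price that she accepts after spending
$s$.  Her utility is
\[
x_i-c_i(p_i),\qquad\text{where}\quad
c_i(p)=\int_0^p\frac{ds}{w_i(s)}\quad\text{and}\quad \tfrac10=\infty .
\]
Thus her cost of paying $c_i$ is convex.  A {\em budgeted agent} with
value $v_i>0$ and budget $B_i\in(0,\infty]$ has $w_i(s)=v_i$ for
$s<B_i$ and $w_i(s)=0$ otherwise.  After scaling by $v_i$, her utility
is the usual one: $v_ix_i-p_i$ if $p_i\leq B_i$, and $-\infty$
otherwise.  Agents with zero value or zero budget can be rejected in
advance.

A deterministic mechanism is {\em incentive compatible (IC)} if a
truthful report always maximizes an agent's utility.  A randomized
mechanism is {\em universally IC} if it is a distribution over such
mechanisms.  It is {\em IC in expectation} if a truthful report always
maximizes expected utility.  It is {\em individually rational (IR)} if
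a truthful agent has non-negative utility in every outcome $(\x,\p)$
that it may output.  In particular, an IR mechanism never charges a
truthful agent more than her budget.

\paragraph{Feasibility}
The set of feasible allocations $\X\subseteq[0,1]^n$ is compact,
convex, downward closed, invariant under permuting coordinates, and
not $\{\mathbf 0\}$.  We use a standard fact about weak majorization
\citep{MOA-11}: if $\x\in\X$, $\mathbf y\geq\mathbf 0$, and for each
$j$ the sum of the $j$ largest entries of $\mathbf y$ is at most that
of $\x$, then $\mathbf y\in\X$.

Let $\one_j$ be the vector whose first $j$ entries are one and whose
other entries are zero.  The largest probability with which $j$ agents
can each be served, and the most that agent $i$ would pay for it, are
\[
\gamma_j=\max\{y:y\one_j\in\X\},\qquad
\ell_{ij}=\max\{p:c_i(p)\leq\gamma_j\}.
\]
Both are positive and finite.  For a budgeted agent,
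$\ell_{ij}=\min(B_i,\gamma_jv_i)$.  For $1\leq j<n$, let $\sigma_j$ be
the $(j+1)$st largest of $\ell_{1j},\ldots,\ell_{nj}$.  Sums involving
$\sigma_j$ range over $1\leq j<n$.

\paragraph{Envy-free Benchmarks}
A feasible outcome is {\em envy free} if no agent prefers to her own
pair any convex combination of $(0,0),(x_1,p_1),\ldots,(x_n,p_n)$.
For example, this holds when every agent picks her favorite point of
one convex price schedule through the origin, such as a posted unit
price.  The revenue available from a single dominant agent cannot be
approximated, so we define
\[
\EFO^*=\sup\Big\{\sum\nolimits_i\min(p_i,\sigma_1):
  (\x,\p)\text{ is envy free}\Big\}.
\]
Since $p_i\leq\ell_{i1}$, the cap affects at most one agent.  A
mechanism is a $\beta$-approximation to a benchmark if, on every input,
its expected revenue is at least the benchmark divided by $\beta$.

Suppose that the agents have a common budget $B$ and values
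$v_1\geq\cdots\geq v_n$.  The benchmark $\EFO^{(2)}$ of \citet{DHH-13}
is the largest revenue, for the values $(v_2,v_2,v_3,\ldots,v_n)$, of a
feasible IR outcome in which no agent prefers another agent's pair.

\begin{lemma}
\label{l:compare}
For budgeted agents with a common budget, $\EFO^*\geq\EFO^{(2)}$.
\end{lemma}
\begin{proof}
Take an outcome attaining $\EFO^{(2)}$.  Its payments are at most
$\min(B,\gamma_1v_2)=\sigma_1$.  Adding two no-envy inequalities shows
that an agent of strictly higher value has a weakly higher allocation.
So, after permuting the pairs of the agents of value $v_2$, we may
assume that $x_1$ is the largest allocation.  Raising the value of
agent $1$ to $v_1$ then creates no envy and preserves IR.  Utilities
are linear on pairs with payment at most $B$, so no convex combination
is envied either.
\end{proof}

\section{Envy-free Outcomes as Schedules}
\label{s:schedules}

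In this section we rewrite the benchmark in terms of money spent, and
relate it to the prices $\sigma_j$.  For a set $T$ of agents let
\[
N_T(t,s)=|\{i\in T:w_i(s)\geq t\}|.
\]
We write $N(t,s)$ when $T$ is the set of all agents.

\begin{definition}[Schedule]
A {\em schedule} is a pair $(t,k)$ of right-continuous step functions
on $[0,\infty)$ with finitely many steps.  The price $t$ is positive
and non-decreasing.  The supply $k$ takes values in $\{0,\ldots,n\}$,
is non-increasing, and is eventually zero.  They satisfy
\begin{equation}
\label{eq:schedule}
\int_0^\infty\frac{\one_{k(s)}}{t(s)}\,ds\in\X.
\end{equation}
The {\em value} of the schedule is $\int_0^\infty k(s)\,ds$.
\end{definition}

By downward closure, lowering the supply preserves
\eqref{eq:schedule}.

\begin{lemma}
\label{l:schedule}
Let $(\x,\p)$ be envy free and let
$A(s)=\{i:\min(p_i,\sigma_1)>s\}$.  There is a schedule with supply
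$|A(s)|$ whose price satisfies $w_i(s)\geq t(s)$ for all $s$ and all
$i\in A(s)$.  Its value is $\sum_i\min(p_i,\sigma_1)$.
\end{lemma}
\begin{proof}
Let $\pi_1<\cdots<\pi_r$ be the distinct positive payments; the claim
is trivial if there are none.  All utilities are non-negative, hence
finite, so the agents who pay $\pi_l$ have a common allocation
$\xi_l$.  Put $(\xi_0,\pi_0)=(0,0)$ and call $(\xi_l,\pi_l)$ point
$l$.  Let $i$ be an agent at point $l\geq1$.  She does not envy point
$l-1$, so $\xi_l>\xi_{l-1}$.  Define
$t_l=(\pi_l-\pi_{l-1})/(\xi_l-\xi_{l-1})$.

If $t_l>t_{l+1}$, then the combination of points $l-1$ and $l+1$ with
payment $\pi_l$ has allocation above $\xi_l$, and $i$ envies it.
Hence $t_1\leq\cdots\leq t_r$.  For $s\in[\pi_{l-1},\pi_l)$, agent $i$
does not envy the combination of points $l-1$ and $l$ with payment
$s$.  Therefore
\[
\frac{\pi_l-s}{t_l}\geq c_i(\pi_l)-c_i(s)\geq\frac{\pi_l-s}{w_i(s)}.
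\]
As $w_i$ is non-increasing, $w_i\geq t_l$ on all of $[0,\pi_l)$.

Set $t(s)=t_l$ on $[\pi_{l-1},\pi_l)$ and $t(s)=t_r$ for
$s\geq\pi_r$.  Then $w_i(s)\geq t(s)$ whenever $p_i>s$.  Number the
agents by non-increasing payment.  Coordinate $i$ of the integral in
\eqref{eq:schedule} is at most $\int_0^{p_i}ds/t(s)\leq x_i$, so the
integral is feasible.  Finally,
$\int|A(s)|\,ds=\sum_i\min(p_i,\sigma_1)$.
\end{proof}

The next lemma is the reason that losses among many buyers are cheap
to cover.

\begin{lemma}
\label{l:cover}
Let $(t,k)$ be a schedule and $j\geq1$.  If $k(s)\geq j$ and
$N(t(s),s)\geq j+1$, then $s\leq\sigma_j$.
\end{lemma}
\begin{proof}
On $[0,s]$ the supply is at least $j$ and the price is at most $t(s)$.
So the vector in \eqref{eq:schedule} dominates $(s/t(s))\one_j$, and
$s/t(s)\leq\gamma_j$.  An agent with $w_i(s)\geq t(s)$ has
$c_i(s)\leq s/t(s)\leq\gamma_j$, that is, $\ell_{ij}\geq s$.  There
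are at least $j+1$ such agents.
\end{proof}

\section{Revenue approximation for agents with private budgets}
\label{s:private}

In this section the types $w_i$ are arbitrary and private.  We begin
with the profit extractor that replaces the clinching auction.

\begin{definition}[Rationing Clock]
The {\em rationing clock} for a schedule $(t,k)$ and a set $M$ of
agents runs in continuous time $s$.  Initially all agents of $M$ are
active.  Let $P(s)$ be the amount that each active agent has paid,
with $P(0)=0$.
\begin{enumerate}
\item Agent $i$ exits, keeping what she has bought, at time
  $\inf\{s:w_i(P(s))<t(s)\}$.
\item While $a\geq1$ agents are active, each pays at rate
  $P'(s)=\min(1,k(s)/a)$ and receives service probability at rate
  $P'(s)/t(s)$.
\end{enumerate}
The clock stops when $k(s)=0$ or no agent is active.
\end{definition}

The rates change only at exits and at steps of the schedule, so the
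process is well defined.

\begin{lemma}
\label{l:clock}
For a fixed schedule and a fixed set $M$, the rationing clock is
feasible, IC and IR.  Its revenue is at least the value of the
schedule minus the {\em shortfall}
\[
\int_0^\infty\big(k(s)-N_M(t(s),s)\big)^+\,ds .
\]
\end{lemma}
\begin{proof}
Any $j$ agents together receive service at rate at most
\[
\min(j,a)\min(1,k(s)/a)/t(s)\leq\min(j,k(s))/t(s).
\]
The integral of the right side is the sum of the $j$ largest entries
of the vector in \eqref{eq:schedule}.  Feasibility follows by weak
majorization.

Fix the reports of the agents other than $i$, and let $P$ be the path
of the clock when $i$ never exits.  Her report affects her outcome
only through her exit time $\tau$, which gives her utility
\[
\int_0^\tau\Big(\frac1{t(s)}-\frac1{w_i(P(s))}\Big)\,dP(s).
\]
Now $t(s)$ is non-decreasing and $w_i(P(s))$ is non-increasing.  So
the integrand is non-negative before her truthful exit time and
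negative after it.  This proves IC and IR.

Always $P(s)\leq s$.  If $i\in M$ and $w_i(s)\geq t(s)$, then
$w_i(P(s'))\geq t(s')$ for all $s'\leq s$, so $i$ does not exit before
$s$.  Hence, at all but finitely many times, revenue accrues at rate
$\min(a,k(s))\geq\min(N_M(t(s),s),k(s))$.
\end{proof}

We next define the auctions that cover our losses.  Ties need care: an
agent who loses a tie at a price equal to her budget could gain by
overstating that budget.  Rounding the bids prevents this.  Fix
$\eta=10^{-4}$.

\begin{definition}[$\Vic_j$]
For $1\leq j<n$, the {\em $j$-winner Vickrey auction} rounds each
$\ell_{ij}$ down to an integer power of $1+\eta$.  The $j$ highest
rounded bids win, with ties broken by index.  Each winner is served
with probability $\gamma_j$ and pays the least power of $1+\eta$ with
which she would have won.
\end{definition}

\begin{lemma}
\label{l:vickrey}
$\Vic_j$ is feasible, IC and IR, and its revenue is at least
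$j\sigma_j/(1+\eta)$.
\end{lemma}
\begin{proof}
Feasibility is the definition of $\gamma_j$.  The least winning power
$\theta_i$ of agent $i$ depends only on the other reports.  She wins
exactly when $\ell_{ij}\geq\theta_i$, that is, when
$\gamma_j-c_i(\theta_i)\geq0$.  This gives IC and IR.  Each winner
pays at least the $(j+1)$st highest rounded bid.
\end{proof}

We will sample agents with probability $\rho<1/2$; write $q=1-\rho$.
Consider an infinite sequence of independent coins, each showing
``sample'' with probability $\rho$ and ``market'' otherwise.  Let
$G_i$ be the number of market coins before the $i$th sample coin.
Define
\begin{equation}
\label{eq:Z}
Z_0=0,\qquad Z_j=\max_{1\leq i\leq j}(i-1-G_i)^+,\qquad
e_j=\E[Z_j-Z_{j-1}].
\end{equation}
Note that $Z_1=0$ and $e_1=0$.  The following lemma is proved at the
end of the section.

\begin{lemma}
\label{l:walk}
For $0<\rho<1/2$,
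\begin{align}
\label{eq:walk-private}
\sum_{j\geq1}\frac{e_{j+1}}{j}
 &=\frac\rho q-\frac{q-\rho}{\rho}\ln\frac{q^2}{q-\rho},\\
\label{eq:walk-common}
\sum_{j\geq1}\frac{e_j}{j}
 &=\frac1{\rho q}\ln\frac1q-\frac{2\rho}q
   -\frac{q-\rho}{\rho}\ln\frac{q}{q-\rho}.
\end{align}
\end{lemma}

\begin{definition}[$\SC_\rho$]
\label{d:SC}
The {\em sampled clock auction} has three steps.
\begin{enumerate}
\item Put each agent independently in the sample $S$ with probability
  $\rho$, and otherwise in the market $M$.
\item Call a schedule {\em admissible} if
  $k(s)\leq(N_S(t(s),s)-1)^+$ for all $s$.  By a rule that depends
  only on $S$ and its reports, choose an admissible schedule whose
  value is at least $1/(1+\eta)$ times the supremum of such values.
\item Run the rationing clock for this schedule on $M$.
\end{enumerate}
\end{definition}

By Lemma~\ref{l:cover}, an admissible schedule has zero supply beyond
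$\sigma_1$, so the supremum is finite.  Sample agents receive nothing,
and market agents have no influence on the schedule.  Hence $\SC_\rho$
is universally IC and IR.

\begin{lemma}
\label{l:SC}
The expected revenue of $\SC_\rho$ is at least
\[
\frac{\rho}{1+\eta}\EFO^*-\rho\sigma_1
 -\sum\nolimits_j\big(\rho q^j+e_{j+1}\big)\sigma_j .
\]
\end{lemma}
\begin{proof}
We bound the value of the chosen schedule and then its shortfall.

Fix an envy-free outcome, and take $A(s)$ and $t$ from
Lemma~\ref{l:schedule}.  The schedule with price $t$ and supply
$(|A(s)\cap S|-1)^+$ is admissible.  If $|A(s)|=a$, its expected
supply at $s$ is
\[
\rho a-(1-q^a)=\rho a-\sum_{j=0}^{a-1}\rho q^j .
\]
The term $j=0$ is present only when $s<\sigma_1$.  A term $j\geq1$ is
present only when $|A(s)|\geq j+1$.  In that case $s\leq\sigma_j$, by
Lemma~\ref{l:cover} applied to the schedule of Lemma~\ref{l:schedule}.
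Integrate over $s$ and take the supremum over envy-free outcomes.  The
expected value of the chosen schedule is then at least
\[
\frac{\rho}{1+\eta}\EFO^*-\rho\sigma_1-\sum\nolimits_j\rho q^j\sigma_j .
\]

For each $s$, list the agents by non-increasing $w_i(s)$, with ties
broken by index.  This list does not depend on the coins.  Read the
agents' coins in this order, append infinitely many further
independent coins, and define $G_i(s)$ and $Z_j(s)$ as in
\eqref{eq:Z}.  For every $s$ we have
$\E[Z_{j+1}(s)-Z_j(s)]=e_{j+1}$.

Let $(t,k)$ now be the chosen schedule, and suppose that
$\kappa=k(s)\geq1$.  By admissibility, the $(\kappa+1)$st sample agent
in the list for $s$ exists and has $w_i(s)\geq t(s)$.  The same
inequality holds for everyone before her, so
$N_M(t(s),s)\geq G_{\kappa+1}(s)$.  Also, Lemma~\ref{l:cover} gives
$s\leq\sigma_j$ for every $j\leq\kappa$.  Therefore
\[
\big(k(s)-N_M(t(s),s)\big)^+\leq Z_{\kappa+1}(s)
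 \leq\sum_{j:\,s\leq\sigma_j}\big(Z_{j+1}(s)-Z_j(s)\big).
\]
The last expression does not involve the chosen schedule, and it is
also an upper bound when $k(s)=0$.  Integrating over $s$ and taking
expectations, the expected shortfall is at most
$\sum_je_{j+1}\sigma_j$.  Lemma~\ref{l:clock} completes the proof.
\end{proof}

\begin{theorem}
\label{t:private}
In every symmetric, convex, downward-closed environment, and for
arbitrary private types $w_i$, a fixed convex combination of
$\SC_{3/7}$ and $\Vic_1,\ldots,\Vic_{n-1}$ is universally IC, IR, and
a $5.29$-approximation to $\EFO^*$.  In particular, this holds for
agents with private values and private budgets.
\end{theorem}
\begin{proof}
Write the bound of Lemma~\ref{l:SC} as
$\frac{\rho}{1+\eta}\EFO^*-\sum_ja_j\sigma_j$.  The coefficients $a_j$
depend only on $\rho$.  Run $\SC_\rho$ with probability proportional
to $1$, and $\Vic_j$ with probability proportional to $(1+\eta)a_j/j$.
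By Lemma~\ref{l:vickrey} the terms in $\sigma_j$ cancel, and the
approximation factor is at most
\begin{equation}
\label{eq:mix}
\frac{(1+\eta)^2}{\rho}\Big(1+\sum_{j\geq1}\frac{a_j}{j}\Big).
\end{equation}
Here
$\sum_{j\geq1}a_j/j=\rho+\rho\ln\frac1\rho+\sum_{j\geq1}e_{j+1}/j$.
For $\rho=3/7$, equation \eqref{eq:walk-private} turns \eqref{eq:mix}
into
\[
(1+\eta)^2\Big(\frac{61}{12}+\ln\frac73-\frac79\ln\frac{16}7\Big)
 <(1+\eta)^2\cdot5.2877<5.29.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:walk}]
Start a walk at $0$, stepping up on a sample coin and down on a market
coin.  After its $i$th up-step it is at $i-G_i$.  So $Z_j-Z_{j-1}$ is
the indicator that the $j$th up-step is the first visit to some level
$d\geq2$.

Let $f_j$ be the probability that the $j$th up-step is the first visit
to level $1$, and let $\Phi(z)=\sum_jf_jz^j$.  By the strong Markov
property, the corresponding series for level $d$ is $\Phi^d$.
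Conditioning on the first step gives $\Phi=\rho z+q\Phi^2$.  Since
$\Phi(0)=0$, we get $\Phi(z)=(1-\sqrt{1-4\rho qz})/(2q)$, which
increases from $0$ to $\rho/q$ on $[0,1]$.  Thus
\[
E(z):=\sum_je_jz^j=\sum_{d\geq2}\Phi(z)^d=\frac{\Phi(z)^2}{1-\Phi(z)}.
\]
The two sums in the lemma are $\int_0^1E(z)z^{-2}dz$ and
$\int_0^1E(z)z^{-1}dz$.  Substitute $u=\Phi(z)$, so that
$z=u(1-qu)/\rho$ and $dz=(1-2qu)\,du/\rho$.  The integrands become,
respectively,
\begin{align*}
\frac{\rho(1-2qu)}{(1-u)(1-qu)^2}
 &=\frac{q}{(1-qu)^2}
   -\frac{q-\rho}{\rho}\Big(\frac1{1-u}-\frac q{1-qu}\Big),\\
\frac{u(1-2qu)}{(1-u)(1-qu)}
 &=\frac1{\rho(1-qu)}-2-\frac{q-\rho}{\rho(1-u)}.
\end{align*}
Integrating over $0\leq u\leq\rho/q$ gives \eqref{eq:walk-private} and
\eqref{eq:walk-common}.
\end{proof}

\section{Revenue approximation when the budget is common and public}
\label{s:common}

We now turn to the model of \citet{DHH-13}: the agents are budgeted,
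their values are private, and they share a public budget $B$.  Rank
the agents by reported value, with ties broken by index.  Call the
first the {\em leader} and the second the {\em runner-up}.

If the leader is never sampled, we no longer need to subtract one from
the sample's demand.  However, an agent might then overbid in order to
become the leader.  Without budgets one deters this by raising the
leader's payment.  With budgets we lower her allocation and leave her
payment unchanged.

\begin{definition}[$\LSC_\rho$]
The {\em sampled clock auction with a leader} has four steps.
\begin{enumerate}
\item Put the leader in $M$.  Put each other agent independently in
  $S$ with probability $\rho$, and otherwise in $M$.
\item Choose a schedule as in Definition~\ref{d:SC}, where now a
  schedule is admissible if $k(s)\leq N_S(t(s),s)$ for all $s$.
\item Run the rationing clock for this schedule on $M$.
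\item If the runner-up is in $S$, replace the leader's allocation by
  her payment divided by the runner-up's value.
\end{enumerate}
\end{definition}

Suppose that an admissible schedule has $k(s)\geq1$.  Then $s<B$, and
$t(s)$ is at most the highest value in $S$.  So the leader also
accepts the price $t(s)$ at $s$, and $N(t(s),s)\geq k(s)+1$.  By
Lemma~\ref{l:cover},
\begin{equation}
\label{eq:leader}
s\leq\sigma_j\quad\text{for all }1\leq j\leq k(s).
\end{equation}
In particular the supremum in Step~2 is finite.

\begin{lemma}
$\LSC_\rho$ is feasible, IR, and IC in expectation.
\end{lemma}
\begin{proof}
Suppose that the runner-up is in $S$ and has value $v$.  All prices at
which the clock sells are at most $v$.  So Step~4 can only lower the
leader's allocation, and the outcome remains feasible.  She pays at
most $B$, at unit price $v$, so the outcome is IR.  In all other cases
Lemma~\ref{l:clock} applies directly.

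Fix an agent $i$ and the other reports.  Let $h$ be the first of the
other agents in the ranking.  Let $T$ contain each agent other than
$i$ and $h$ independently with probability $\rho$.

If the report of $i$ does not make her the leader, then $h$ is the
leader.  With probability $\rho$, agent $i$ is sampled and gets
nothing.  With probability $q$, the sample is $T$ and she gets her
outcome in the clock.

If her report makes her the leader, then $h$ is the runner-up.  With
probability $q$, the sample is again $T$ and she gets her outcome in
the same clock.  With probability $\rho$, the sample is $T\cup\{h\}$.
In that case $P(s)\leq s<B$ and $t(s)\leq v_h$ while the supply is
positive, so she stays until the clock stops.  She pays an amount
$Q_T\leq B$ that does not depend on her report, and she receives
$Q_T/v_h$.

For any report, her expected utility is therefore
\[
q\,\E[\text{her utility in the clock with sample }T]
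+\begin{cases}
\rho\,\E[Q_T]\,(1/v_h-1/v_i)&\text{if she is the leader,}\\
0&\text{otherwise.}
\end{cases}
\]
A truthful report maximizes the first term by Lemma~\ref{l:clock}.  It
also maximizes the second, because it makes her the leader when
$v_i>v_h$ and does not when $v_i<v_h$.
\end{proof}

\begin{lemma}
\label{l:LSC}
The expected revenue of $\LSC_\rho$ is at least
$\frac{\rho}{1+\eta}\EFO^*-\rho\sigma_1-\sum_je_j\sigma_j$.
\end{lemma}
\begin{proof}
Take $A(s)$ and $t$ from Lemma~\ref{l:schedule} for any envy-free
outcome.  The schedule with price $t$ and supply $|A(s)\cap S|$ is
admissible.  For $s<\sigma_1$ its expected supply is at least
$\rho(|A(s)|-1)$.  So the chosen schedule has expected value at least
$\frac{\rho}{1+\eta}\EFO^*-\rho\sigma_1$.

Read the coins of the agents other than the leader in rank order,
append further independent coins, and define $G_i$ and $Z_j$ by
\eqref{eq:Z}.  Let $(t,k)$ be the chosen schedule and suppose that
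$\kappa=k(s)\geq1$.  The $\kappa$th sample agent accepts the price
$t(s)$ at $s$, and so do all agents ranked before her, including the
leader.  Thus $N_M(t(s),s)\geq1+G_\kappa$.  By \eqref{eq:leader},
\[
\big(k(s)-N_M(t(s),s)\big)^+\leq Z_\kappa
 \leq\sum_{j:\,s\leq\sigma_j}(Z_j-Z_{j-1}).
\]
The expected shortfall is therefore at most $\sum_je_j\sigma_j$.
Step~4 changes no payment, so Lemma~\ref{l:clock} gives the claim.
\end{proof}

\begin{theorem}
\label{t:common}
In every symmetric, convex, downward-closed environment, for budgeted
agents with a common public budget, a fixed convex combination of
$\LSC_{3/7}$ and $\Vic_1,\ldots,\Vic_{n-1}$ is IC in expectation, IR,
and a $4.09$-approximation to both $\EFO^*$ and $\EFO^{(2)}$.
\end{theorem}
\begin{proof}
Mix as in Theorem~\ref{t:private}, with the coefficients of
Lemma~\ref{l:LSC}.  Now $\sum_{j\geq1}a_j/j=\rho+\sum_{j\geq1}e_j/j$.
For $\rho=3/7$, equation \eqref{eq:walk-common} turns \eqref{eq:mix}
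into
\[
(1+\eta)^2\Big(\frac{343}{36}\ln\frac74-\frac79\ln4-\frac16\Big)
 <(1+\eta)^2\cdot4.0871<4.09 .
\]
The statement for $\EFO^{(2)}$ follows from Lemma~\ref{l:compare}.
\end{proof}

\appendix

\section{Revenue approximation in large markets}
\label{s:large}

When $\sigma_1$ is small relative to the benchmark, we can take a
small sample and let each of its members stand for many buyers.

\begin{theorem}
\label{t:large}
For every integer $m\geq2$, in the setting of
Theorem~\ref{t:private}, there is a universally IC and IR auction with
expected revenue at least $(1-3/m)\EFO^*-m(m+2)\sigma_1$.
\end{theorem}
\begin{proof}
Run the auction of Definition~\ref{d:SC} with
$\rho=\frac{m-1}{m(m+1)}$, with $1/m$ in place of $\eta$, and with the
admissibility condition $k(s)\leq m(N_S(t(s),s)-1)^+$.  It is
universally IC and IR as before.

A walk from zero with i.i.d.\ steps of mean $-\mu<0$ and variance $V$
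has expected supremum at most $V/(2\mu)$ \citep{K-62}.  Consider steps
of $+m$ for a sample coin and $-1$ for a market coin.  Then $\mu=1/m$
and $V=(m+1)^2\rho q\leq m+1$, so the expected supremum is at most
$D=m(m+1)/2$.

Take $A=A(s)$ and $t$ from Lemma~\ref{l:schedule}.  With price $t$,
the supply $\min\big(|A|,m(|A\cap S|-1)^+\big)$ is admissible.  It is
at least
\[
m|A\cap S|-m-\big(m|A\cap S|-|A\cap M|\big)^+,
\]
whose expectation is at least $m\rho|A|-m-D$.  Integrate over
$s<\sigma_1$.  Since $m\rho/(1+1/m)\geq1-3/m$, the chosen schedule has
expected value at least $(1-3/m)\EFO^*-(m+D)\sigma_1$.

By Lemma~\ref{l:cover} its supply is zero beyond $\sigma_1$.  At each
$s\leq\sigma_1$ the integrand of the shortfall is at most
$\sup_{t>0}(mN_S(t,s)-N_M(t,s))$.  Listing the agents by $w_i(s)$
shows that this has expectation at most $D$.  Apply
Lemma~\ref{l:clock} and note that $m+2D=m(m+2)$.
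\end{proof}

\section{Revenue approximation under pairwise envy freedom}
\label{s:pairwise}

In this section all agents are budgeted, with private values and
budgets.  A feasible IR outcome is {\em pairwise envy free} if no
agent prefers another agent's pair.  An agent never prefers a pair
that she cannot afford.  Let $\PEFO^*$ be the supremum of
$\sum_i\min(p_i,\sigma_1)$ over these outcomes, so that
$\PEFO^*\geq\EFO^*$.  Such outcomes may offer quantity discounts,
which an ascending clock cannot reproduce.  We instead post the
sample's outcomes as offers, with all prices reduced by one factor.
Discounts of this kind are a familiar way to make prices robust
\citep[cf.][]{BBHM-08}.

\begin{definition}[Posted Sample Auction]
The {\em posted sample auction} has three steps.
\begin{enumerate}
\item Put each agent independently in $S$ with probability $1/3$, and
  otherwise in $M$.
\item Using only the reports of $S$, find an outcome $(\x,\p)$ of
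  maximum revenue among the feasible IR outcomes that are zero outside
  $S$ and satisfy, for all $j,l\in S$,
  \begin{equation}
  \label{eq:down}
  p_j>p_l\quad\Longrightarrow\quad v_j(x_j-x_l)\geq p_j-p_l .
  \end{equation}
\item For each $j\in S$ post one offer of allocation $x_j$ at price
  $\frac23p_j$.  In order of index, each agent of $M$ takes her
  favorite remaining offer, or nothing.  Sample agents get nothing.
\end{enumerate}
\end{definition}

The set of outcomes in Step~2 is compact, so the maximum exists.  The
auction is feasible by symmetry and downward closure.  It is
universally IC and IR because no agent affects the offers available to
her.

\begin{theorem}
\label{t:pairwise}
In every symmetric, convex, downward-closed environment, for agents
with private values and budgets, a fixed convex combination of the
posted sample auction and $\Vic_1$ is universally IC, IR, and a
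$24$-approximation to $\PEFO^*$.
\end{theorem}
\begin{proof}
Let agent $1$ have the largest $\ell_{i1}$.  Condition on $1\in M$,
which has probability $2/3$.  The restriction to $S$ of a pairwise
envy-free outcome satisfies \eqref{eq:down}.  So the outcome of Step~2
has expected revenue at least $(\PEFO^*-\sigma_1)/3$.  Its payments
satisfy $p_j\leq\min(B_j,\sigma_1)$.

Put each agent $i\neq1$ in the class $r\geq0$ for which
\[
(2/3)^{r+1}\sigma_1<\min(B_i,\sigma_1)\leq(2/3)^r\sigma_1 .
\]
Every agent can afford the offer of every sample agent in her class.
Scan each class by non-increasing value, and match each sample agent
to an earlier unmatched market agent if there is one.  The number of
sample agents left unmatched is the largest excess of sample agents
over market agents in a prefix of the class.  By gambler's ruin, this
excess is at least $d$ with probability at most $2^{-d}$, so its mean
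is at most one.  The unmatched agents thus account for expected
payments of at most $\sum_r(2/3)^r\sigma_1=3\sigma_1$.  Writing $R$
for the sum of $p_j$ over matched sample agents, we have
$\E[R]\geq(\PEFO^*-10\sigma_1)/3$.

Suppose that $j$ is matched to $i$, that $p_j>0$, and that offer $j$
is never taken.  This offer was available and affordable to $i$.  It
gives her positive utility, since $v_ix_j\geq v_jx_j\geq p_j$.  If
$p_l<p_j$, then \eqref{eq:down} and $v_i\geq v_j$ give
$v_i(x_j-x_l)\geq p_j-p_l>\frac23(p_j-p_l)$, so she strictly prefers
offer $j$ to offer $l$.  Hence she took an offer $l$ with
$p_l\geq p_j$.  Different agents $j$ give different offers $l$.  It
follows that $R$ is at most twice the sum of $p_l$ over the offers
taken, and the revenue is at least $R/3$.

Removing the conditioning, the expected revenue is at least
$\frac2{27}(\PEFO^*-10\sigma_1)$.  Run the posted sample auction and
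$\Vic_1$ with probabilities proportional to $27/2$ and $10(1+\eta)$.
By Lemma~\ref{l:vickrey} the approximation factor is at most the sum
of these weights, which is less than $24$.
\end{proof}

\end{document}
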